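\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calH}{\mathcal{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\LDim}{\mathrm{LDim}}
\newcommand{\Rep}{\mathrm{Rep}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Exponential Price of Adaptivity in Private Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
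We study realizable online learning under approximate differential privacy. Against an oblivious adversary, Lyu showed that a class of Littlestone dimension $d$ can be learned with $\mathrm{poly}(d,\log T)$ mistakes in $T$ rounds. He asked whether an adaptive adversary can force a number of mistakes exponential in $d$. We show that it can, even when the learner may publish arbitrary hypotheses.

More generally, we determine the adaptive mistake bound of every class, up to a factor $d^{3/2}$ and logarithms. It is $\sqrt{\min\{v,T\}}/\eps$, capped at $T$, where $v$ is the \emph{dual VC dimension}. For constant $\eps$, the worst case over classes of dimension $d$ is therefore $\min\{2^{d/2},\sqrt T\}$, up to $\mathrm{poly}(d,\log T)$ factors. This separates adaptive from oblivious adversaries exponentially, and does the same for private online learning and private online prediction. The previous upper bound with logarithmic dependence on $T$ was doubly exponential in $d$.

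The lower bound is a fingerprinting argument in which the adversary discloses part of each secret sample. The Kahn--Kalai theorem shows that these disclosures suffice to defeat any hypothesis, and Harris' inequality shows that they do not spoil the fingerprinting analysis.
\end{abstract}

\section{Introduction}

A binary hypothesis class can be PAC-learned with approximate differential privacy exactly when its Littlestone dimension $d$ is finite \cite{ABLMM22}, that is, exactly when it is online learnable \cite{Lit88}. The sample complexity in this equivalence is now well understood in the worst case. It was made polynomial in $d$ by Ghazi, Golowich, Kumar and Manurangsi \cite{GGKM21}, improved by Lyu \cite{Lyu25}, and made nearly linear by Moran and Yan \cite{MY26}.

Golowich and Livni \cite{GL21} asked for a learner that is private and online at once. Such a learner publishes a hypothesis in each of $T$ rounds, and the whole sequence of hypotheses must be private. For an \emph{oblivious} adversary, who fixes the examples in advance, they obtained a mistake bound logarithmic in $T$ and doubly exponential in $d$. Lyu \cite{Lyu25} reduced it to $\widetilde O(d^{9.5}\log T)$.

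In Littlestone's model, however, the adversary is \emph{adaptive}: it may react to what the learner publishes. Without privacy, $d$ mistakes still suffice. With privacy, Li, Wang and Ye \cite{LWY25} proved a bound of $2^{2^{O(d)}}\log(T/\delta)/\eps$. Lyu suggested that his methods should give $2^{O(d)}\mathrm{polylog}(T)$, and asked whether an exponential dependence is necessary.

\paragraph*{Learning versus prediction.} A private online \emph{predictor} reveals only a label for the current example, and only to the owner of that example. Kaplan, Mansour, Moran, Nissim and Stemmer \cite{KMMNS23} gave such a predictor with $\mathrm{poly}(d,1/\eps,\log(T/\delta))$ mistakes against adaptive adversaries. Learning and prediction are known to differ in their dependence on the horizon; see Sanyal \cite{San26} and the references there. On oblivious streams the gap is at most $\mathrm{poly}(d,\log T)$, by \cite{Lyu25}. As Lyu observed, a strong adaptive lower bound would give a much larger gap.

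\paragraph*{Earlier adaptive lower bounds.} The closest results concern prediction from experts. Building on Asi, Feldman, Koren and Talwar \cite{AFKT23a}, Li and Ye \cite{LY26} showed that an adaptive adversary forces regret $\widetilde\Omega(\min\{T,\sqrt T/\eps\})$ with $2T$ experts, even if one expert is perfect. There the algorithm must name a single expert in each round, which corresponds to \emph{proper} learning. This excludes the halving algorithm and the general learners of \cite{GL21,Lyu25}. To our knowledge, no lower bound superpolynomial in $d$ and $\log T$ was known for unrestricted learners.

\subsection{Our Contributions}

The dual VC dimension $v$ of a class is the largest number of its hypotheses on which the points of the domain realize all binary patterns. It satisfies $v<2^{d+1}$ \cite{Ass83}. The basic example is the class of $k$ \emph{dictators} $x\mapsto x_j$ on $\{0,1\}^k$, for which $v=k$ and $d=\lfloor\log_2k\rfloor$.

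Throughout, $T$ exceeds an absolute constant, $1/T\le\eps\le1$, and $0<\delta\le1/T^2$. In our bounds, a tilde hides powers of $\log(1/\delta)$, and hence also of $\log T$. Privacy has its standard meaning for adaptively chosen inputs (Definition~\ref{def:dp}).

\paragraph*{An exponential lower bound.} Our main result answers Lyu's question.

\begin{theorem}\label{thm:lower}
Let $\calH$ have dual VC dimension $v\ge2$, and put $k=\min\{v,T/\log T\}$. For every $(\eps,\delta)$-DP online learner, proper or not, some realizable adaptive adversary forces
\[
\Omega\left(\min\left\{T,\ \frac{\sqrt k}{\eps\log^2(2k/\eps)}\right\}\right)
\]
mistakes in expectation. The adversary picks its target in $\calH$ before the first round, and it chooses each example without seeing the hypothesis of that round.
\end{theorem}

\paragraph*{Characterizing the adaptive mistake bound.} Both $\sqrt v$ and $\sqrt T$ are the right rates, for every class. Call an adversary \emph{strongly adaptive} if it also sees the current hypothesis.

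\begin{theorem}\label{thm:upper}
Let $\calH$ have Littlestone dimension $d\ge1$ and dual VC dimension $v$. There are $(\eps,\delta)$-DP online learners whose expected numbers of mistakes in the realizable case are
\begin{enumerate}
\item $O\big(d^{3/2}\sqrt{v+\log T}\,\log^2(1/\delta)/\eps\big)$ against strongly adaptive adversaries;
\item $O\big(d\sqrt T\log^{3/2}(1/\delta)/\eps\big)$ against adaptive adversaries.
\end{enumerate}
\end{theorem}

The leading term in Item 2 also appears in the agnostic bound of \cite{LWY25}, together with an additional $\widetilde O_d(T^{1/3}/\eps^{2/3})$ term. Combining the two theorems gives the following.

\begin{corollary}\label{cor:main}
Let $M(\calH)$ be the optimal expected number of mistakes of an $(\eps,\delta)$-DP learner against realizable adaptive adversaries. For every Littlestone class with $v\ge2$,
\[
\widetilde\Omega(M_0)\le M(\calH)\le\widetilde O(d^{3/2}M_0),
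\qquad\text{where } M_0=\min\Big\{T,\ \frac{\sqrt{\min\{v,T\}}}{\eps}\Big\}.
\]
For constant $\eps$ and $\delta=T^{-2}$, the largest value of $M(\calH)$ over classes of Littlestone dimension $d$ is $\min\{2^{d/2},\sqrt T\}$, up to factors polynomial in $d$ and $\log T$.
\end{corollary}

For the second statement, use $2^d$ dictators in the lower bound and $v<2^{d+1}$ in the upper bound.

Both separations anticipated in \cite{Lyu25} follow. Take $2^d$ dictators, $T=4^d$, $\eps=1$ and $\delta=T^{-2}$. Private learning against an oblivious adversary takes $\mathrm{poly}(d)$ mistakes, and so does private prediction against an adaptive adversary. Private learning against an adaptive adversary takes $\Omega(2^{d/2}/d^2)$ mistakes.

\paragraph*{Discussion and new questions.} Up to logarithms, $\sqrt v/\eps$ is also the number of records needed to release $v$ one-way marginals \cite{BUV14}. So against an adaptive adversary, learning dictators costs as much as estimating the error of every dictator. Against an oblivious adversary, it is enough to select a few good ones.

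We do not determine the exact power of $d$. For long horizons, attacking disjoint copies of the dictator class one after another gives classes that need $\widetilde\Omega(d\sqrt v/\eps)$ mistakes, which leaves a gap of $\sqrt d$. Also, neither our learners nor our adversary are computationally efficient. We do not know whether the attack can be made to run in time polynomial in $k$ and $T$.

\section{Technique Overview}

\paragraph*{Winning sets.} Consider $k$ dictators and an arbitrary hypothesis $g$. Call $A\subseteq[k]$ \emph{winning} if $g$ follows the dictators in $A$ whenever they are unanimous. If $A$ is not winning, then $g$ errs on an example that every dictator in $A$ labels correctly. Any two winning sets intersect. This is the only property of $g$ that we use.

Our adversary hides a bias $p_j$ for each dictator. To attack, it draws a set $A$ that contains each $j$ with probability $p_j$, and looks for a counterexample that spares $A$. Most biases are small. A few are so close to $1$ that their dictators belong to every drawn set, and these keep the sequence realizable.

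\paragraph*{Retiring dictators.} A private learner can discover some dictators of high bias, and then make $A$ winning. The adversary has to give up, or \emph{retire}, such dictators. A proper learner names the dictator it relies on. An improper learner may hide a good set among many decoys, so the adversary must consult its secret sample to decide what to retire.

We make this decision with an ordered list of sets, computed from public information. The adversary retires the first listed set contained in $A$, which we call the \emph{core}. The list is chosen so that the rest of $A$ is well spread. By the Kahn--Kalai theorem, the rest of $A$ is then winning with probability at most $1/2$, whatever $g$ is. The list is a version of the density-restoring partition of G\"o\"os, Pitassi and Watson \cite{GPW17}, and is closely related to the spread arguments of \cite{ALWZ21,KZ24}.

\paragraph*{Fingerprinting with disclosures.} We must show that $m$ attacks retire only $\widetilde O(\eps^2m^2)$ dictators \emph{in total}. The attack can then continue until $m\approx\sqrt k/\eps$.

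By construction, retired dictators tend to have large biases. Fingerprinting \cite{Tar08,BUV14,DSSUV15} says that a private algorithm with $m$ samples can find only about $\eps^2m^2$ such dictators. It does not apply directly, because the cores are not private, and they influence all later examples.

The order of the list resolves this. Outside the core itself, disclosing the core reveals only that some sets are \emph{not} contained in $A$. This is a decreasing event. The upper bound that privacy gives for the fingerprinting statistic is an increasing function of $A$. By Harris' inequality, the disclosure can only lower that bound. This one-sided form of fingerprinting is the main new idea of the paper.

\paragraph*{Attacking an unseen hypothesis.} The adversary attacks in about $m$ random rounds and sends a harmless example in the others. The entire interaction reveals at most $k\log(m+1)$ nats about the biases. When $T$ is larger than this, a typical hypothesis is nearly independent of the biases given the public past. It then suffices to attack its conditional majority. Taking $k\approx T/\log T$ gives the $\sqrt T$ bound.

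\paragraph*{The learner.} We follow Lyu's private halving scheme \cite{Lyu25}: sample hypotheses from an exponential mechanism, publish their majority, and resample after enough mistakes. Lazy resampling for finitely many experts appears in \cite{AFKT23b}. As Lyu suggested, uniform convergence for the dual class makes the majority representative on all points at once. For infinite classes, we take the candidates from the construction of Moran and Yan \cite{MY26}. We show that their weights are nearly additive under restriction, so the usual potential argument applies.

\section{Preliminaries}

Logarithms are natural unless a base is shown. In round $t\in[T]$ the learner publishes $h_t:\calX\to\{0,1\}$ and receives an example $(x_t,y_t)$. It makes a mistake if $h_t(x_t)\ne y_t$. An adaptive adversary chooses the example using its own coins and $h_1,\dots,h_{t-1}$. A strongly adaptive adversary may also use $h_t$. An adversary is \emph{realizable} if its sequence is always consistent with some $h\in\calH$.

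The Littlestone dimension $\LDim(\calH)$ is the largest depth of a complete binary decision tree each of whose paths is consistent with a member of $\calH$. It is at least the VC dimension. If a nonempty class of finite dimension is split by the label of a point, at least one part has smaller dimension. Here $\LDim(\emptyset)=-1$.

\subsection{Differential Privacy}

\begin{definition}[\cite{JRSS23,LWY25}]\label{def:dp}
Consider an adversary, not necessarily realizable, that submits two examples $z^0,z^1$ in one round of its choice. In world $b\in\{0,1\}$ the learner receives $z^b$ in that round. The adversary's \emph{view} consists of its coins and $h_1,\dots,h_T$. The learner is $(\eps,\delta)$-DP if
\[
\Pr\nolimits_b[\text{view}\in O]\le e^\eps\Pr\nolimits_{1-b}[\text{view}\in O]+\delta
\]
for every such adversary, every event $O$ and both values of $b$.
\end{definition}

Theorem~\ref{thm:lower} uses this only for adaptive adversaries. Our learners satisfy it for strongly adaptive ones. Remark~\ref{rem:fixed} explains why privacy on fixed streams alone is too weak for this problem. By integrating over level sets, every function $Y$ of the view with values in $[0,B]$ satisfies
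\begin{equation}\label{eq:dp}
\E_bY\le e^\eps\,\E_{1-b}Y+\delta B.
\end{equation}

We also use AboveThreshold \cite[Section 3.6]{DR14}. Given a threshold $\tau$, this $(\eps/2,0)$-DP algorithm reads at most $T$ queries of sensitivity one and may halt after any of them. For some $\alpha=O(\log T/\eps)$, with probability at least $1-T^{-2}$ it does not halt at a query below $\tau-\alpha$ and does not continue past a query above $\tau+\alpha$.

\subsection{Probabilistic Tools}

\begin{proposition}[Kahn--Kalai theorem; Park and Pham \cite{PP24}]\label{prop:kk}
There is an absolute constant $C$ with the following property. Let $k\ge2$, and let $\calW$ be a family of subsets of $[k]$ that is closed under taking supersets. If a uniformly random subset lies in $\calW$ with probability at most $1/2$, then there is a family $\calG$ such that every member of $\calW$ contains a member of $\calG$, and $\sum_{G\in\calG}(C\log k)^{-|G|}\le1/2$.
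\end{proposition}

This is their theorem for families whose threshold is at least $1/2$.

\begin{proposition}[Harris \cite{Har60}]\label{prop:harris}
Under a product distribution on $\{0,1\}^n$, conditioning on a decreasing event of positive probability cannot increase the expectation of an increasing function.
\end{proposition}

\begin{proposition}[\cite{HW87,Tal94}]\label{prop:vc}
Fix a set system of VC dimension at most $u$, where $u\ge1$, and a finitely supported distribution.
\begin{enumerate}
\item Some set of at most $C_0u$ points meets every set of probability more than $1/16$. Here $C_0\ge2$ is an absolute integer constant.
\item With probability at least $1-\beta$, a sample of size $O(u+\log(1/\beta))$ estimates the probabilities of all the sets to within $1/16$.
\end{enumerate}
\end{proposition}

\section{Winning Sets and Cores}

\begin{definition}
A set $A\subseteq[k]$ is \emph{winning} for $g:\{0,1\}^k\to\{0,1\}$ if, for both $y\in\{0,1\}$, we have $g(x)=y$ whenever $x_j=y$ for all $j\in A$.
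\end{definition}

Supersets of winning sets are winning. A set and its complement cannot both be winning, as one sees by evaluating $g$ on the indicator vector of the set. So Proposition~\ref{prop:kk} applies to the winning sets of any $g$. The resulting family $\calG$ does not contain $\emptyset$, since that set alone would contribute $1$ to the sum. Set
\[
r=\frac1{2C\log k},
\]
enlarging $C$ so that $r\le1/e$. For every $g$ we obtain a family $\calG_g$ of nonempty sets such that
\begin{equation}\label{eq:cover}
\text{every winning set contains a member of }\calG_g,\qquad \sum_{G\in\calG_g}r^{|G|}\le\frac14 .
\end{equation}

Given an ordered list of nonempty sets, the \emph{core} $\sigma(A)$ of a set $A$ is the first listed set contained in $A$. If there is none, $\sigma(A)=\emptyset$.

\begin{lemma}\label{lem:core}
For every distribution of a random set $A\subseteq[k]$ there is a list such that:
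\begin{enumerate}
\item $\Pr[\sigma(A)=S]\ge r^{|S|}$ for each listed set $S$;
\item for every $g$, the set $A\setminus\sigma(A)$ is winning for $g$ with probability at most $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $S^1,\dots,S^{i-1}$ have been chosen, and let $R_i$ be the event that $A$ contains none of them. If some nonempty $S$ satisfies $\Pr[R_i,\ S\subseteq A]>r^{|S|}$, let $S^i$ be an inclusion-maximal such set. Otherwise stop. No set is chosen twice, so the process ends. The event $E_i=\{\sigma(A)=S^i\}$ equals $R_i\cap\{S^i\subseteq A\}$, which gives Item 1.

Fix $g$. If $E_i$ occurs and $A\setminus S^i$ is winning, then $A$ contains some $G\in\calG_g$ disjoint from $S^i$. For each such $G$, maximality gives
\[
\Pr[E_i,\ G\subseteq A]\le r^{|S^i|+|G|}\le\Pr[E_i]\,r^{|G|}.
\]
By \eqref{eq:cover}, the sum over $i$ and $G$ is at most $1/4$. The stopping rule gives $\Pr[\sigma(A)=\emptyset,\ G\subseteq A]\le r^{|G|}$ for each $G\in\calG_g$. These events contribute at most another $1/4$.
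\end{proof}

\section{The Lower Bound}

We first treat dictators. The following statement allows a wider range of parameters than our standing assumptions.

\begin{theorem}\label{thm:dict}
There is an absolute constant $c>0$ such that the following holds. Let $k\ge2$, $0<\eps\le1$ and $L=\log(2k/\eps)$. Let $1\le m\le T$ be an integer with
\[
m\le\frac{c\sqrt k}{\eps L^2},\qquad \delta\le\frac{c}{mL^3},\qquad T\ge32k\log(m+1).
\]
For every $(\eps,\delta)$-DP learner on $\{0,1\}^k$, some adaptive adversary forces at least $m/16$ mistakes in expectation. It labels all examples by a dictator chosen before the first round.
\end{theorem}

Fix the learner. We first analyze an attack that may occasionally be unrealizable, and repair it at the end.

\subsection{The Attack}

\paragraph*{The biases.} Let $p(z)=1/(1+e^{-z})$. Define $z_0$ by $p(z_0)=r/e$, and put
\[
z_1=1+\log(2000m),\qquad \ell=z_1-z_0,\qquad \Lambda=2\ell\log(1/r).
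\]
Let $\lambda$ be Lebesgue measure on $[z_0,z_1]$ plus an atom of mass $\Lambda$ at $z_0$. Its total mass is at most $3\Lambda/2$. Define a probability distribution
\[
\pi(dz)=\frac{\lambda(dz)}{Z\,p(z)},\qquad\text{where } Z=\int\frac{d\lambda}{p}\le\frac{5\Lambda}{r}.
\]
The attack draws $\theta_1,\dots,\theta_k$ independently from $\pi$ and sets $p_j=p(\theta_j)$. Priors that are uniform in the log-odds were used for fingerprinting in \cite{PTU24}. Our factor $1/p$ compensates for the disclosed cores.

For each round $t$, draw $A_t\subseteq[k]$ by including each $j$ with probability $p_j$. These choices are independent given $\theta$. Write $a_{tj}=\one\{j\in A_t\}$. Also draw an independent bit $\chi_t$ with mean $m/T$, and call round $t$ \emph{active} if $\chi_t=1$. The number $N$ of active rounds has $\E N=m$ and $\E N^2\le2m^2$.

\paragraph*{The rounds.} Each round produces a core $S_t$, possibly empty. The \emph{record} and the \emph{retired set} after round $t$ are
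\[
\Pi_t=(h_s,\chi_s,S_s)_{s\le t},\qquad K_t=S_1\cup\dots\cup S_t.
\]
Write $K=K_T$. The \emph{dummy} example is $(1^k,1)$, which is consistent with every dictator. Round $t$ proceeds as follows.

\begin{enumerate}
\item Let $\sigma_t$ be the core rule that Lemma~\ref{lem:core} gives for the conditional distribution of $A_t\setminus K_{t-1}$ given $\Pi_{t-1}$.
\item For each $x$, let $g_t(x)$ be a most likely value of $h_t(x)$ given $\Pi_{t-1}$.
\item If the round is inactive, set $S_t=\emptyset$ and send the dummy.
\item If it is active, set $S_t=\sigma_t(A_t\setminus K_{t-1})$. If $A_t\setminus K_t$ is winning for $g_t$, send the dummy. Otherwise send the lexicographically first $(x,y)$ with $g_t(x)\ne y$ and $x_j=y$ for all $j\in A_t\setminus K_t$.
\end{enumerate}

The conditional distributions in Steps 1 and 2 average over $\theta$, the sets and the learner's coins. They are determined by the rules for earlier rounds, so the attack is well defined by induction on $t$. There are finitely many records. On those of probability zero, use the empty list and $g_t=0$.

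From now on, $\sigma_t$ and $g_t$ are \emph{fixed functions of the record}. We keep the same functions when we condition on $\theta$ or alter an example. By Item 1 of Lemma~\ref{lem:core}, every set listed in round $t$ avoids $K_{t-1}$. Hence the cores are pairwise disjoint, and in an active round $S_t$ is simply the first listed set contained in $A_t$.

\begin{lemma}\label{lem:mistakes}
The expected number of mistakes in active rounds is at least $m/8$.
\end{lemma}

\begin{proof}
Let $e_t$ be the example that would be sent if round $t$ were active. It is a function of $(\Pi_{t-1},A_t)$. Given $\Pi_{t-1}$, Item 2 of Lemma~\ref{lem:core} shows that $g_t$ errs on $e_t$ with probability at least $1/2$. If $h_t$ and $A_t$ were conditionally independent, $h_t$ would therefore err on $e_t$ with probability at least $1/4$. By Pinsker's inequality and concavity,
\[
\Pr[h_t\text{ errs on }e_t]\ge\tfrac14-\sqrt{I_t/2},\qquad I_t=I(A_t;h_t\mid\Pi_{t-1}).
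\]
Given $\theta$, the set $A_t$ is independent of $(\Pi_{t-1},h_t)$. So $I_t\le I(\theta;h_t\mid\Pi_{t-1})$, and the chain rule gives $\sum_tI_t\le I(\theta;\Pi_T)$.

The record is determined by the learner's coins, the bits $\chi_t$ and the sets of the active rounds. Given the bits, the $k$ counts $\sum_t\chi_ta_{tj}\in\{0,\dots,N\}$ are a sufficient statistic of these sets for $\theta$. Hence
\[
I(\theta;\Pi_T)\le k\,\E\log(N+1)\le k\log(m+1)\le T/32.
\]
The average of $\sqrt{I_t/2}$ over $t$ is thus at most $1/8$. The lemma follows because $\chi_t$ is independent of $(h_t,e_t)$ and has mean $m/T$.
\end{proof}

\subsection{Few Dictators Are Retired}

The first lemma says that retired dictators tend to have large biases. It does not use privacy.

\begin{lemma}\label{lem:large}
$\E\sum_{j\in K}\log(p_j/r)\ge0$.
\end{lemma}

\begin{proof}
Condition throughout on $\Pi_{t-1}$ and on $\chi_t=1$. For a listed set $S$, let $u(\theta)=\Pr[S_t=S\mid\theta]$. Then $u(\theta)\le\prod_{j\in S}p_j$, while $\E u\ge r^{|S|}$ by Lemma~\ref{lem:core}. Convexity of $u\log u$ gives
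\[
\E\Big[\one\{S_t=S\}\sum_{j\in S}\log p_j\Big]\ge\E[u\log u]\ge(\E u)\log\E u\ge\Pr[S_t=S]\,|S|\log r.
\]
Sum over $S$, remove the conditioning, and sum over $t$. The cores are disjoint and their union is $K$.
\end{proof}

The second lemma says that privacy limits this tendency. For fixed $\theta$, the probability that $j\in K$ is a polynomial in $p_1,\dots,p_k$. So the following functions are smooth:
\[
F(z)=\sum_{j=1}^k\Pr[j\in K\mid\theta_j=z],\qquad \Gamma(z)=\frac{F(z)}{Z\,p(z)}.
\]
For every bounded measurable $\psi$, the definition of $\pi$ gives
\begin{equation}\label{eq:density}
\E\sum_{j\in K}\psi(\theta_j)=\int\psi\,\Gamma\,d\lambda .
\end{equation}
Put
\begin{equation}\label{eq:Delta}
\Delta=3\eps m\sqrt{\E|K|}+3\delta mk.
\end{equation}

\begin{lemma}[Fingerprinting with disclosures]\label{lem:finger}
For every $z\in[z_0,z_1]$, we have $\Gamma(z)\le\Gamma(z_0)+\Delta$.
\end{lemma}

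\begin{proof}
Differentiating the probability of the sets of the active rounds gives
\[
\frac{\partial}{\partial\theta_j}\Pr[j\in K\mid\theta]
=\E\Big[\one\{j\in K\}\sum_t\chi_t(a_{tj}-p_j)\ \Big|\ \theta\Big].
\]
A retired $j$ belongs to exactly one core $S_t$, and in that round $\chi_t=a_{tj}=1$. Subtracting the contribution of that round leaves
\begin{equation}\label{eq:score}
\Big(\frac{\partial}{\partial\theta_j}-(1-p_j)\Big)\Pr[j\in K\mid\theta]
=\E\Big[\sum_t\chi_t\one\{j\in K\setminus S_t\}(a_{tj}-p_j)\ \Big|\ \theta\Big].
\end{equation}
Since $p'=p(1-p)$, we have $F'-(1-p)F=Zp\,\Gamma'$. On $(z_0,z]$, the density of $\pi$ is $1/(Zp)$. Multiply \eqref{eq:score} by $\one\{z_0<\theta_j\le z\}$, average over $\theta$ and sum over $j$. This yields
\begin{equation}\label{eq:stat}
\Gamma(z)-\Gamma(z_0)=\sum_t\E[\chi_tY_t],\qquad
Y_t=\sum_{j\in K\setminus S_t}\one\{z_0<\theta_j\le z\}\,(a_{tj}-p_j).
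\end{equation}

\emph{Applying privacy.} Fix $t$. In the game of Definition~\ref{def:dp}, let the adversary run the attack with $\chi_t$ set to $1$. In round $t$ it submits the prescribed example as $z^0$ and the dummy as $z^1$. It adds $S_t$ to the record in both worlds, and continues with the fixed rules. World $0$ is the original experiment conditioned on $\chi_t=1$.

Both $Y_t$ and $K$ are functions of the view, and $|Y_t|\le k$. Apply \eqref{eq:dp} with $b=0$ to the positive part of $Y_t$, and with $b=1$ to its negative part. We obtain
\begin{equation}\label{eq:phi}
\E_0Y_t\le\E_1\varphi(Y_t)+2\delta k,\qquad \varphi(y)=y\cosh\eps+|y|\sinh\eps .
\end{equation}
The function $\varphi$ is increasing, with slopes $e^{-\eps}$ and $e^{\eps}$.

\emph{Applying Harris' inequality.} In world $1$, the set $A_t$ affects the run only through $S_t$. Condition on $\theta$, on $S_t$, and on all other randomness of both parties except $A_t$. This fixes $K$ and the list of round $t$.

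The bits $(a_{tj})_{j\notin S_t}$ now have their product distribution, conditioned on one event: no set listed before $S_t$ is contained in $A_t$. If $S_t=\emptyset$, the event is that no listed set is contained in $A_t$. In both cases the event is decreasing. The coefficients in $Y_t$ are fixed and nonnegative, so $\varphi(Y_t)$ is an increasing function of these bits.

By Proposition~\ref{prop:harris}, we may drop the decreasing event when bounding the expectation from above. Under the product distribution, $Y_t$ has mean zero and variance at most $|K|/4$. Therefore
\[
\E_1\varphi(Y_t)\le\tfrac12\sinh(\eps)\,\E_1\sqrt{|K|}\le0.6\,\eps\big(e\,\E_0\sqrt{|K|}+\delta\sqrt k\big),
\]
where the last step uses \eqref{eq:dp} again. Together with \eqref{eq:phi}, this gives $\E_0Y_t\le2\eps\,\E_0\sqrt{|K|}+3\delta k$.

Multiply by $\Pr[\chi_t=1]$ and sum over $t$. By \eqref{eq:stat} and Cauchy--Schwarz,
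\[
\Gamma(z)-\Gamma(z_0)\le2\eps\,\E\big[N\sqrt{|K|}\big]+3\delta mk\le2\sqrt2\,\eps m\sqrt{\E|K|}+3\delta mk\le\Delta.\qedhere
\]
\end{proof}

We now combine the two lemmas. Let $J=\{j:\theta_j\ge z_1-1\}$ be the set of dictators of highest bias.

\begin{lemma}\label{lem:few}
$\E|K\cap J|\le54\Lambda\eps^2m^2+12\delta mk$.
\end{lemma}

\begin{proof}
The function $\psi(z)=\log(p(z)/r)$ equals $-1$ at $z_0$ and is at most $\log(1/r)$ everywhere. Also $\Gamma\ge0$. Lemma~\ref{lem:large}, identity \eqref{eq:density} and Lemma~\ref{lem:finger} give
\[
0\le\int\psi\,\Gamma\,d\lambda\le-\Lambda\Gamma(z_0)+\ell\log(1/r)\big(\Gamma(z_0)+\Delta\big)=\frac\Lambda2\big(\Delta-\Gamma(z_0)\big).
\]
Thus $\Gamma(z_0)\le\Delta$, and so $\Gamma\le2\Delta$ on $[z_0,z_1]$. By \eqref{eq:density},
\[
\E|K|\le3\Lambda\Delta,\qquad \E|K\cap J|\le2\Delta.
\]
Substituting the first bound into \eqref{eq:Delta} gives
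\[
\Delta\le3\eps m\sqrt{3\Lambda\Delta}+3\delta mk\le\frac\Delta2+\frac{27}2\Lambda\eps^2m^2+3\delta mk.
\]
Hence $\Delta\le27\Lambda\eps^2m^2+6\delta mk$.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:dict}]
Suppose first that $\eps m\le1/8$. Pick a uniform bit $y$, send $((1,0,\dots,0),y)$ in the first $m$ rounds, and then send dummies. This is consistent with dictator $1$ or dictator $2$. By a hybrid argument, the two distributions of the hypothesis sequence have total variation distance at most $m(2\eps+\delta)\le1/2$. So each of the first $m$ rounds is a mistake with probability at least $1/4$.

Now suppose $\eps m>1/8$, so that $k\ge L^4/(64c^2)$. The definitions give
\[
\ell=O(L),\qquad \Lambda=O(L\log(2L)),\qquad Z=O(L^2\log(2L)).
\]
In particular $Z=O(L^3)$ and $Z\Lambda=O(L^4)$.

After drawing $\theta$, pick a target $j^*$ uniformly from $J$, or arbitrarily if $J$ is empty. Say that the attack \emph{fails} if one of the following events occurs.
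\begin{itemize}
\item $|J|<k/(2Z)$. Each index lies in $J$ independently with probability at least $1/Z$. By the Chernoff bound, this event has probability at most $e^{-k/(8Z)}$.
\item $|J|\ge k/(2Z)$ and $j^*\in K$. By Lemma~\ref{lem:few}, this has probability at most
\[
\frac{2Z}k\,\E|K\cap J|=O\Big(\frac{L^4\eps^2m^2}{k}+L^3\delta m\Big)=O(c).
\]
\item $j^*\in J$, but $j^*\notin A_t$ in some active round. This has probability at most $me^{-(z_1-1)}=1/2000$.
\end{itemize}
For small enough $c$, the failure probability is at most $3/2000$.

If the attack does not fail, every example is consistent with dictator $j^*$. The final adversary follows the attack until it is about to send an example inconsistent with $j^*$, and sends dummies from then on. It is always realizable. By Lemma~\ref{lem:mistakes} and Cauchy--Schwarz, the expected number of mistakes it forces is at least
\[
\frac m8-\E[N\one\{\text{fail}\}]\ge\frac m8-m\sqrt{\frac{6}{2000}}\ge\frac m{16}.\qedhere
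\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k'=\min\{v,\lfloor T/(32\log(T+1))\rfloor\}$, so that $k'\ge2$ and $k'=\Theta(k)$. Some $k'$ hypotheses of $\calH$ behave as the $k'$ dictators on a suitable set of $2^{k'}$ points. Restrict the learner to these points. Apply Theorem~\ref{thm:dict} with $L=\log(2k'/\eps)$ and
\[
m=\min\{T,\lfloor c\sqrt{k'}/(\eps L^2)\rfloor\}.
\]
Since $L=O(\log T)$ and $\delta\le T^{-2}$, the condition on $\delta$ holds. If $m=0$, the claimed bound is $O(1)$, and a random label in the first round suffices.
\end{proof}

\begin{remark}
Suppose the adversary is strongly adaptive, both in the learning game and in Definition~\ref{def:dp}. Then we may also condition on $h_t$ in Steps 1 and 2 of the attack and in Lemma~\ref{lem:large}. This makes $g_t=h_t$, so Lemma~\ref{lem:mistakes} no longer needs $T\ge32k\log(m+1)$. Nothing else changes. Taking $k=\min\{v,T^3\}$ gives the lower bound $\widetilde\Omega(\min\{T,\sqrt v/\eps\})$. By Item 1 of Theorem~\ref{thm:upper}, this is again tight up to a factor $\widetilde O(d^{3/2})$.
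\end{remark}

\section{Private Learning against Adaptive Adversaries}

We now prove Theorem~\ref{thm:upper}. Let $q=C_0d$, with $C_0$ from Proposition~\ref{prop:vc}. Let $\calF\supseteq\calH$ consist of all functions whose labels on any $q$ or fewer points are matched by a member of $\calH$. Since $q\ge d+1$, a tree of depth $d+1$ shattered by $\calF$ would be shattered by $\calH$. So $\LDim(\calF)=d$.

A \emph{version space} is the set of members of $\calF$ consistent with a finite sample. For a finitely supported signed measure, $\|\cdot\|$ denotes the $\ell_1$ norm.

\subsection{Nearly Additive Weights}

For a finite class, the halving algorithm relies on counting measure, which is preserved by restriction. The next lemma provides a substitute. The completion $\calF$, the greedy selection and the counting argument are those of Moran and Yan \cite{MY26}. We use a slightly different rank and give a full proof, because we need the conclusion in the form of Item 2.

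\begin{lemma}\label{lem:weights}
For $0<\kappa\le1/2$, one can assign to each version space $V$ a finitely supported measure $\mu_V$ on $V$ such that, for some $D=O(d\log(2d/\kappa))$:
\begin{enumerate}
\item $1\le\|\mu_V\|\le e^D$ whenever $V\neq\emptyset$;
\item $\big\|\mu_{V'}-\mu_V|_{V'}\big\|\le\kappa\|\mu_V\|$ for all version spaces $V'\subseteq V$.
\end{enumerate}
\end{lemma}

For $f\in\calF$ and finite $W\subseteq\calX$, let $\calF[f,W]$ be the set of members of $\calF$ that agree with $f$ on $W$. Define the \emph{rank}
\[
\rho(f)=\min_W\big(2\LDim(\calF[f,W])+|W|\big)\in\{0,\dots,2d\}.
\]
Fix a minimizer $W_f$, and put $U(f)=\calF[f,W_f]$. Note that $|W_f|\le2d\le q$.

Every $g\in U(f)$ other than $f$ has $\rho(g)<\rho(f)$. To see this, split $U(f)$ at a point $x$ with $g(x)\ne f(x)$. By minimality of $W_f$, the part containing $f$ keeps the full dimension. So the part containing $g$ has smaller dimension, and $W_f\cup\{x\}$ witnesses $\rho(g)\le\rho(f)-1$.

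Define the \emph{representatives} $\Rep(V)$ by going through the ranks from $2d$ down to $0$. Select $f\in V$ unless $f\in U(g)$ for a selected $g$ of higher rank. The sets $U(g)$ with $g\in\Rep(V)$ cover $V$, and each contains no representative other than $g$.

\begin{claim}\label{claim:count}
Let $U=\calF[f,W]$ and $a=2\LDim(U)+|W|$. For each integer $i\ge0$, at most $(2q)^i$ members of $\Rep(V)\cap U$ have rank at least $a-i$.
\end{claim}

\begin{proof}
We first show that every finite $Y\subseteq\Rep(V)$ with $|Y|\ge2$ has a \emph{balanced} point, where each label is taken by at least $|Y|/(2q)$ members. Suppose not, and let $g$ be the pointwise majority of $Y$. On any $q$ or fewer points, more than half of $Y$ agrees with $g$, and hence at least two members do. It follows that $g\in\calF$. Also $g\in V$, since all of $Y$ is consistent with the sample defining $V$. So $g\in U(g')$ for some representative $g'$. Two members of $Y$ agree with $g$ on $W_{g'}$ and thus lie in $U(g')$, a contradiction.

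Now suppose the claim fails, and let $Y$ be a finite set of more than $(2q)^i$ such members. Split $U$ at a balanced point of $Y$. Keep a part of smaller dimension, together with the members of $Y$ in it. This can be done $i+1$ times, and some member $g$ remains. Then
\[
\rho(g)\le2(\LDim(U)-i-1)+|W|+i+1=a-i-1,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Let $B=16q/\kappa$ and $w(f)=B^{\rho(f)}$. Let $\mu_V$ be $w$ restricted to $\Rep(V)$. Claim~\ref{claim:count} with $W=\emptyset$ shows that $\Rep(V)$ is finite and has weight at most $\sum_{i\ge0}(2q)^iB^{2d-i}\le2B^{2d}$. This proves Item 1. With $W=W_f$, the claim gives, for every $f\in\calF$,
\begin{equation}\label{eq:children}
w\big((\Rep(V)\cap U(f))\setminus\{f\}\big)\le w(f)\sum_{i\ge1}(2q/B)^i\le\frac\kappa4\,w(f).
\end{equation}

For Item 2, let $E$ be the symmetric difference of $\Rep(V')$ and $\Rep(V)\cap V'$. The norm to be bounded is $w(E)$. Let $E_0=\Rep(V)\setminus V'$. We check that each $g\in E$ lies in $U(f)\setminus\{f\}$ for some $f\in E\cup E_0$.
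\begin{itemize}
\item If $g\in\Rep(V')\setminus\Rep(V)$, then $g\in U(f)$ for some $f\in\Rep(V)$ with $f\ne g$. This $f$ is not in $\Rep(V')$, because $g$ is. So $f\in E\cup E_0$.
\item If $g\in(\Rep(V)\cap V')\setminus\Rep(V')$, then $g\in U(f)$ for some $f\in\Rep(V')$ with $f\ne g$. This $f$ is not in $\Rep(V)$, because $g$ is. So $f\in E$.
\end{itemize}
Applying \eqref{eq:children} to both $V$ and $V'$ gives $w(E)\le\frac\kappa2(w(E)+w(E_0))$. Hence $w(E)\le\kappa\,w(E_0)\le\kappa\|\mu_V\|$.
\end{proof}

\paragraph*{An exponential mechanism.} Fix $0<\eta\le1/2$. Given a sample $S$, keep each entry independently with probability $\eta$, and let $V$ be the version space of the kept entries. Define
\[
\omega_S=\E\,\mu_V,\qquad P_S=\omega_S/\|\omega_S\|.
\]
The denominator is positive, since with positive probability no entry is kept. For an example $z$, let
\[
\omega_S^z(f)=\omega_S(f)\,(1-\eta\one\{f\text{ errs on }z\}).
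\]
Write $S+z$ for $S$ with $z$ added. Conditioning on whether $z$ is kept, Item 2 of Lemma~\ref{lem:weights} gives
\begin{equation}\label{eq:update}
\|\omega_{S+z}-\omega_S^z\|\le\eta\kappa\|\omega_S\|.
\end{equation}
So adding an example is a multiplicative weights update, up to a small error. By Item 1, $1\le\|\omega_S\|\le e^D$ for every realizable $S$.

\subsection{The Algorithms}

We need a hypothesis that represents $P_S$ on every point. Our bound is in terms of the dual VC dimension of $\calH$ rather than that of $\calF$, so we first round each sampled function. The rounding uses the minimax and sparsification argument of Moran and Yehudayoff \cite{MYe16}.

\begin{lemma}\label{lem:vote}
For some $s=O(v+\log T)$ there is a randomized map $\mathrm{Vote}$ from $\calF^s$ to hypotheses with the following property. Let $P$ be a finitely supported distribution on $\calF$, and let $g$ be the output of $\mathrm{Vote}$ on $s$ independent draws from $P$. With probability at least $1-T^{-2}$,
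\[
\Pr_{f\sim P}[f(x)=g(x)]\ge1/4\quad\text{for all }x\in\calX.
\]
\end{lemma}

\begin{proof}
Let $\overline\calH$ be the closure of $\calH$ in the compact space $\{0,1\}^\calX$. Its dual VC dimension is $v$, because dual shattering is witnessed on finitely many points.

Fix $f\in\calF$ and a finite $X_0\subseteq\calX$. The sets $\{x:h(x)\ne f(x)\}$, for $h\in\calH$, have VC dimension at most $d$. Given a distribution on $X_0$, take at most $q$ points as in Item 1 of Proposition~\ref{prop:vc}. Some $h\in\calH$ agrees with $f$ on them, and therefore disagrees with $f$ with probability at most $1/16$.

By the minimax theorem, some finitely supported distribution on $\calH$ disagrees with $f$ with probability at most $1/16$ at each $x\in X_0$. Apply Item 2 of Proposition~\ref{prop:vc} to the dual class. It gives a tuple of hypotheses, of a length independent of $X_0$, of which at most a $1/8$ fraction disagree with $f$ at each $x\in X_0$. By compactness, some tuple in $\overline\calH$ has this property on all of $\calX$. Fix one such tuple for each $f$.

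The map $\mathrm{Vote}$ replaces each input by a uniform member of its tuple, and returns the pointwise majority. The replacements are independent draws from a finitely supported distribution on $\overline\calH$. At every point, its mean is within $1/8$ of the mean of $P$. By Proposition~\ref{prop:vc}, with probability at least $1-T^{-2}$ the empirical mean is within a further $1/8$ at every point. The lemma follows.
\end{proof}

We define two learners. In both, $S$ is the sequence of all examples received so far, and
\[
\kappa=\frac{\delta}{200Ts},\qquad \eta=\frac{c'\eps}{\sqrt{n\log(1/\delta)}}.
\]
Here $c'$ is a small absolute constant, and $n$ bounds the total number of draws.

\paragraph*{The lazy learner.} Take $s$ from Lemma~\ref{lem:vote}, and let $R=\lceil10D\rceil$ and $n=Rs$. The learner runs at most $R$ epochs, each as follows.
\begin{enumerate}
\item Draw $s$ functions independently from $P_S$, and apply $\mathrm{Vote}$ to obtain $g$.
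\item Start a new instance of AboveThreshold with threshold $1/\eta+\alpha$.
\item In each round, publish $g$ and receive the example. Give AboveThreshold the number of mistakes made so far in this epoch. End the epoch when it halts.
\end{enumerate}
If epoch $R$ ends, the learner keeps its last hypothesis for the remaining rounds.

\paragraph*{The eager learner.} Take $s=1$ and $n=T$. In every round, publish a fresh draw from $P_S$.

\medskip
We may assume $d\le T$, and for the lazy learner also $v\le T^2$, since otherwise the claimed bounds exceed $T$. Then $D=O(d\log(1/\delta))$ for both learners.

\subsection{Privacy Analysis}

Fix the coins of a strongly adaptive adversary in Definition~\ref{def:dp}. Extend the transcript to include all draws and the ends of all epochs. Given a transcript, the examples in the two worlds coincide except in the challenge round.

After that round, a draw in world $b$ comes from $P_{S+z^b}$, where $S$ is the sequence of the other examples so far. Modify world $b$ by drawing from the normalization of $\omega_S^{z^b}$ instead. By \eqref{eq:update}, these distributions have total variation distance at most $\eta\kappa/(1-\eta)\le\kappa$. There are at most $Ts$ draws, so each world changes by at most $\delta/200$ in total variation.

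In the modified worlds, the log-likelihood ratio of a transcript is a sum of two kinds of terms.
\begin{itemize}
\item The AboveThreshold instances contribute at most $\eps/2$ in total. Only the instance whose epoch contains the challenge receives different queries, and these differ by at most one.
\item Each of the at most $n$ draws contributes a term of absolute value at most $-2\log(1-\eta)\le4\eta$. Its conditional mean is therefore $O(\eta^2)$, as in the proof of advanced composition \cite[Section 3.5]{DR14}. By Azuma's inequality, with probability at least $1-\delta/2$ these terms sum to at most
\[
O\big(n\eta^2+\eta\sqrt{n\log(1/\delta)}\big)\le\eps/2.
\]
\end{itemize}
So the modified worlds are $(\eps,\delta/2)$-indistinguishable. Undoing the modification adds at most $(1+e)\delta/200$. Both learners are $(\eps,\delta)$-DP.

\subsection{Utility Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
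\emph{The lazy learner.} With probability at least $1-2/T$, every call to $\mathrm{Vote}$ and every instance of AboveThreshold meets its guarantee. The complementary event adds at most $2$ to the expected number of mistakes, so assume that the guarantees hold.

Consider a completed epoch that starts with sample $S$ and ends with sample $S'$. Its hypothesis $g$ makes $u\ge1/\eta$ mistakes. Let $u(f)\in[0,u]$ be the number of these examples on which $f$ also errs. Lemma~\ref{lem:vote} holds at all points, so $\E_{f\sim P_S}u(f)\ge u/4$ however the examples were chosen. By convexity,
\[
\E_{f\sim P_S}(1-\eta)^{u(f)}\le1-\tfrac14\big(1-(1-\eta)^u\big)\le0.85.
\]
Now iterate \eqref{eq:update} through the epoch. Multiplying by $1-\eta\one\{f\text{ errs on }z\}$ does not increase $\ell_1$ norms. The accumulated error is therefore at most $T\kappa(1+\kappa)^T\|\omega_S\|\le0.01\|\omega_S\|$. Hence
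\[
\|\omega_{S'}\|\le0.9\,\|\omega_S\|.
\]
On a realizable sequence this mass stays in $[1,e^D]$, so fewer than $R$ epochs are completed. Each epoch has at most $1/\eta+2\alpha+1=O(1/\eta)$ mistakes. The total is
\[
O(R/\eta)=O\big(D^{3/2}\sqrt{s\log(1/\delta)}/\eps\big),
\]
which proves Item 1.

\emph{The eager learner.} Let $\xi_t$ be the mass that the distribution used in round $t$ gives to functions that err on $(x_t,y_t)$. An adaptive adversary does not see the current draw, so the expected number of mistakes is $\E\sum_t\xi_t$. By \eqref{eq:update}, round $t$ multiplies $\|\omega_S\|$ by at most $1-\eta\xi_t+\eta\kappa$. On every realizable sequence, it follows that
\[
\sum_t\xi_t\le D/\eta+\kappa T=O\big(D\sqrt{T\log(1/\delta)}/\eps\big).
\]
This proves Item 2.
\end{proof}

\begin{remark}\label{rem:fixed}
Against an oblivious adversary, the published hypothesis only has to represent $P_S$ on $T$ fixed points. As in \cite{Lyu25}, a plain majority of $O(\log(1/\delta))$ draws suffices. With this change and $\alpha=O(\log(1/\delta)/\eps)$, the lazy learner makes $\widetilde O(d^{3/2}/\eps)$ mistakes with probability at least $1-\delta$, and it still satisfies Definition~\ref{def:dp}. So the separation between oblivious and adaptive adversaries holds under a single definition of privacy.

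This also shows why privacy must cover adaptive inputs. Suppose the learner just described switches to a non-private optimal learner whenever its mistake bound is exceeded on a realizable prefix. On any fixed stream the switch has probability at most $\delta$, so the learner is $(\eps,O(\delta))$-DP on fixed streams. It makes $\widetilde O(d^{3/2}/\eps)$ mistakes against every realizable adversary. But it offers no protection once an adaptive adversary has triggered the switch.
\end{remark}

\begin{thebibliography}{KMMNS23}
\small

\bibitem[ABLMM22]{ABLMM22} N. Alon, M. Bun, R. Livni, M. Malliaris, and S. Moran. Private and online learnability are equivalent. \emph{J. ACM}, 2022.

\bibitem[AFKT23a]{AFKT23a} H. Asi, V. Feldman, T. Koren, and K. Talwar. Private online prediction from experts: Separations and faster rates. \emph{COLT}, 2023.

\bibitem[AFKT23b]{AFKT23b} H. Asi, V. Feldman, T. Koren, and K. Talwar. Near-optimal algorithms for private online optimization in the realizable regime. \emph{ICML}, 2023.

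\bibitem[ALWZ21]{ALWZ21} R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. \emph{Ann. of Math.}, 2021.

\bibitem[Ass83]{Ass83} P. Assouad. Densit\'e et dimension. \emph{Ann. Inst. Fourier}, 1983.

\bibitem[BUV14]{BUV14} M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.

\bibitem[DR14]{DR14} C. Dwork and A. Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 2014.

\bibitem[DSSUV15]{DSSUV15} C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.

\bibitem[GGKM21]{GGKM21} B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. \emph{STOC}, 2021.

\bibitem[GL21]{GL21} N. Golowich and R. Livni. Littlestone classes are privately online learnable. \emph{NeurIPS}, 2021.

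\bibitem[GPW17]{GPW17} M. G\"o\"os, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. \emph{FOCS}, 2017.

\bibitem[Har60]{Har60} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 1960.

\bibitem[HW87]{HW87} D. Haussler and E. Welzl. $\eps$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 1987.

\bibitem[JRSS23]{JRSS23} P. Jain, S. Raskhodnikova, S. Sivakumar, and A. Smith. The price of differential privacy under continual observation. \emph{ICML}, 2023.

\bibitem[KMMNS23]{KMMNS23} H. Kaplan, Y. Mansour, S. Moran, K. Nissim, and U. Stemmer. Black-box differential privacy for interactive ML. \emph{NeurIPS}, 2023.

\bibitem[KZ24]{KZ24} A. Kupavskii and D. Zakharov. Spread approximations for forbidden intersections problems. \emph{Adv. Math.}, 2024.

\bibitem[Lit88]{Lit88} N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 1988.

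\bibitem[LWY25]{LWY25} B. Li, W. Wang, and P. Ye. Private online learning against an adaptive adversary: Realizable and agnostic settings. arXiv:2510.00574, 2025.

\bibitem[LY26]{LY26} B. Li and P. Ye. Private online prediction from experts with small losses. arXiv:2610.29575, 2026.

\bibitem[Lyu25]{Lyu25} X. Lyu. Private learning of Littlestone classes, revisited. arXiv:2510.00076, 2025; \emph{STOC}, 2026.

\bibitem[MY16]{MYe16} S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. \emph{J. ACM}, 2016.

\bibitem[MY26]{MY26} S. Moran and C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

\bibitem[PP24]{PP24} J. Park and H. T. Pham. A proof of the Kahn--Kalai conjecture. \emph{J. Amer. Math. Soc.}, 2024.

\bibitem[PTU24]{PTU24} N. Peter, E. Tsfadia, and J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. \emph{COLT}, 2024.

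\bibitem[San26]{San26} A. Sanyal. Private online learning and prediction for Littlestone classes. arXiv:2610.06822, 2026.

\bibitem[Tal94]{Tal94} M. Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Ann. Probab.}, 1994.

\bibitem[Tar08]{Tar08} G. Tardos. Optimal probabilistic fingerprint codes. \emph{J. ACM}, 2008.

\end{thebibliography}

\end{document}
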